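\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\bx{\mathbf{x}}
\def\bc{\mathbf{c}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}

\title{On the Reliability Function of Binary Linear Codes and Their Cosets on Non-Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a non-symmetric channel, different cosets of a linear code have different error probabilities, and the usual analysis controls only their average. This paper treats the cosets individually. For every binary-input memoryless channel and every rate above the critical rate, we prove that no coset of any binary linear code has a codeword-averaged error exponent larger than Gallager's exponent for independent uniform inputs. Conversely, every coset of a code with a binomial-like weight spectrum attains this exponent. Linear codes and coset codes therefore have the same reliability function at these rates, and we determine it. Under maximum-likelihood decoding, all cosets of a typical regular low-density parity-check code with large odd check degree approach this exponent simultaneously. When the uniform input is not optimal, we also find the optimal exponent of the fraction of poorly protected codewords, for an interval of rates just below the symmetric capacity.
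\end{abstract}

\section{Introduction}

Most codes used in practice, including low-density parity-check (LDPC) codes, are binary and linear. Many channels are not symmetric: examples are the z-channel, on-off keying, and the bit channels of coded modulation. On symmetric channels, linear codes attain the capacity and, above the critical rate, the best possible error exponent \cite{Elias,Dobrushin}. On general channels they fall short of capacity \cite{Ahlswede}. For binary inputs and average error, their capacity is the symmetric capacity $I(W)$, the mutual information at the uniform input \cite{AG}. The next question is how fast their error probability can decay at rates below $I(W)$.

The standard way to handle asymmetry is to replace the linear code by a coset
\[
\{\bx:\mathbf{H}\bx=\mathbf{s}\}
\]
with a uniformly random syndrome $\mathbf{s}$ \cite{GallagerBook,KMM,Hou}. The same device appears in recent work on Reed--Muller codes \cite{PKCR}. The average over $\mathbf{s}$ is well understood. Gallager's exponent $E_r(R)$ for independent uniform inputs is achievable \cite{GallagerBook,SF}. Above the critical rate it is also optimal for the average, by the converse for source coding with side information \cite{Gallager76}.

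A system without a random scrambler uses one fixed coset, and a lower bound on the average error probability says nothing about the best coset. Wang, Kulkarni and Poor \cite{WKP} asked whether the coset $\mathbf{s}=\mathbf{0}$ is typical. They proved that the linear and coset density evolutions agree for any bounded number of iterations as the check degree grows. They also found numerically that, at small degrees, the linear code can outperform the random coset.

At the level of error exponents, there is a concrete way in which a special coset might win. The exponent $E_r(R)$ is generally dominated by exponentially rare codewords with an unbalanced composition. Nonlinear codes can omit these words, and then do strictly better even though their inputs remain uniform (Remark~1). A coset can also avoid unbalanced words, as $\{01,10\}^{n/2}$ shows. The classical sphere-packing bound \cite{SGB,Haroutunian}, applied to the balanced words, does not exclude a gain of this kind. Error bounds for linear codes on general channels go back to Gabidulin \cite{Gabidulin}, but we know of no converse for individual cosets that matches $E_r(R)$.

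We prove such a converse for every binary-input memoryless channel and every rate above the critical rate. The main step is a trade-off that holds for all cosets. A coset can lack unbalanced words only to the extent that random sets of its coordinates are linearly dependent, and these dependencies cost more than the missing words save. We also prove that the Shulman--Feder bound \cite{SF} holds in each coset separately, with a larger prefactor. Together these results determine the reliability function of binary linear codes above the critical rate. The converse fails for ternary coset codes (Remark~2).

\section{Formulation}

\subsection{Channels and Codes}

Logarithms are natural, and $h$ is the binary entropy function. The channel $W$ has an arbitrary output alphabet and transition densities $W_0,W_1$. We exclude useless and noiseless channels, so that $0<I(W)<\ln2$.

A \emph{coset code} $\cA$ is a translate of a $k$-dimensional linear code $\cC\subseteq\{0,1\}^n$. Its rate is $(k/n)\ln2$. We write $P_e(\cA)$ for its block error probability under maximum-likelihood (ML) decoding, averaged over its codewords. If $\cC$ has $A_j$ words of weight $j$, put
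\[
\gamma(\cC):=\max_{j\ge1}\frac{A_j}{\binom nj2^{k-n}}.
\]

The \emph{rank} of a set $J$ of coordinates is the dimension of the projection of $\cC$ onto $J$. Its \emph{nullity} is $|J|-\operatorname{rank}J$, which is monotone in $J$. Let $J_r$ contain each coordinate independently with probability $r$, and define
\[
N_\cA(r):=\tfrac1n\,\EE\big[|J_r|-\operatorname{rank}J_r\big].
\]
This function is $1$-Lipschitz on $[0,1]$.

\subsection{Test Pairs and Gallager's Function}

A \emph{test pair} consists of a binary-input channel $V$ and an input law $(w_0,w_1)$ with positive entries. Let $Q=w_0V_0+w_1V_1$ be its output density, let $\pi_x=w_xV_x/Q$ be the posterior, and let $D_x=D(V_x\|Q)$. We attach to the pair the quantities
\begin{equation}\label{eq:pair}
\begin{gathered}
w:=\max(w_0,w_1),\qquad \lambda:=2w-1,\qquad \delta:=\ln2-h(w),\\
r:=\min_{x}\frac{D_x}{\ln(1/w_x)}\le1,\qquad
\Gamma:=\frac{r-\lambda}{1-\lambda}\,\ln\frac1w .
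\end{gathered}
\end{equation}

For $\rho\in[0,1]$, let $G=\frac12\sum_xW_x^{1/(1+\rho)}$ and
\[
E_0(\rho):=-\ln\int G^{1+\rho},\qquad
E_r(R):=\max_{0\le\rho\le1}\big[E_0(\rho)-\rho R\big].
\]
The critical rate is $R_{cr}:=E_0'(1)$. All three refer to the uniform input.

The \emph{tilted pair} at $\rho$ is the test pair with $Q=e^{E_0(\rho)}G^{1+\rho}$ and $\pi_x=W_x^{1/(1+\rho)}/(2G)$. At $\rho=0$ it is $W$ with the uniform input. Direct computation gives
\begin{equation}\label{eq:tilt}
W_x=e^{-E_0(\rho)}\,Q\,(2\pi_x)^{1+\rho},\qquad E_0'(\rho)=\ln2-\EE_Q\,h(\pi_1).
\end{equation}
In particular $R_{cr}>0$, and
\begin{equation}\label{eq:cost}
D(V_x\|W_x)=E_0(\rho)-(1+\rho)\ln(2w_x)-\rho D_x .
\end{equation}
Since $G^{1+\rho}\le(W_0+W_1)/2$, dominated convergence shows that $w_x$, $D_x$ and the quantities in (\ref{eq:pair}) are continuous in $\rho$.

\section{The Reliability Function of Linear Codes and Their Cosets}

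\begin{theorem}\label{thm:converse}
Let $R>R_{cr}$ and $\epsilon>0$. For all sufficiently large $n$, every binary coset code $\cA$ of length $n$ and rate at least $R$ satisfies
\[
P_e(\cA)\ge e^{-n(E_r(R)+\epsilon)} .
\]
\end{theorem}

\begin{theorem}\label{thm:direct}
Let $\cC$ be a binary linear code of length $n$ and rate $R$. Every coset $\cA$ of $\cC$ satisfies
\[
P_e(\cA)\le\big(1+\gamma(\cC)\big)^2\,e^{-nE_r(R)} .
\]
\end{theorem}

A uniformly random $k$-dimensional code has $\EE A_j\le\binom nj2^{k-n}$ for $j\ge1$, and hence $\EE\gamma\le n$. This gives the first of two corollaries.

\begin{corollary}[The Reliability Function]
For $R_{cr}<R<I(W)$,
\[
\lim_{n\to\infty}-\frac1n\ln\min_\cA P_e(\cA)=E_r(R).
\]
The minimum may be taken either over linear codes or over coset codes of length $n$ and rate at least $R$.
\end{corollary}

\begin{corollary}[Typicality of All LDPC Cosets]\label{cor:ldpc}
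Let $R_{cr}<R<I(W)$ and $\epsilon>0$. Let $d_c$ be odd and sufficiently large, and let the design rate $(1-d_v/d_c)\ln2$ be sufficiently close to $R$. Draw $\cC$ from the $(d_v,d_c)$-regular ensemble obtained by matching edge sockets uniformly at random. With probability tending to one as $n\to\infty$, every coset $\cA$ of $\cC$ satisfies
\[
\Big|-\tfrac1n\ln P_e(\cA)-E_r(R)\Big|\le\epsilon .
\]
\end{corollary}

Corollary~\ref{cor:ldpc} is proved in Appendix~\ref{app:ldpc}. Theorem~\ref{thm:converse} rests on three lemmas, proved in Appendices~\ref{app:count}--\ref{app:tilt}.

Given a sequence of coset codes with lengths $n\to\infty$, call a pair $(p,\delta)$ \emph{populated} if there are weights $j_n=pn+o(n)$ such that at least a fraction $e^{-n\delta-o(n)}$ of the codewords have weight $j_n$. For the full space, $(w,\ln2-h(w))$ is populated. The first lemma bounds how far an arbitrary coset can fall short of this. It assumes nothing about the distance or the dual distance.

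\begin{lemma}\label{lem:count}
Every sequence of coset codes with rates bounded away from zero has a subsequence along which the rates converge, $N_\cA$ converges to a continuous function $N$, and the following hold for some $p_*\in[0,1]$.
\begin{enumerate}
\item[(a)] The pair $(p_*,0)$ is populated, and $r|2p_*-1|\le N(r)$ for all $r$.
\item[(b)] Let $0\le\lambda<r\le1$, $w=(1+\lambda)/2$, and
\begin{equation}\label{eq:zeta}
\zeta:=N(r)\,\frac{1-\lambda}{r-\lambda}.
\end{equation}
Then $(p,\ln2-h(w))$ is populated whenever $p_*\le p\le w(1-\zeta)$, and also whenever $1-w(1-\zeta)\le p\le p_*$.
\end{enumerate}
\end{lemma}

The second lemma shows that the same nullity reduces the information that the code can carry.

\begin{lemma}\label{lem:info}
Fix a test pair. Let $\bX$ have any distribution on the words of weight $pn$ in a coset code $\cA$, and let $\bY$ be the output of $V^n$. Then
\[
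\tfrac1nI(\bX;\bY)\le(1-p)D_0+pD_1-N_\cA(r)\ln\tfrac1w .
\]
\end{lemma}

The third lemma compares the two effects.

\begin{lemma}\label{lem:tilt}
For every $\rho\in[0,1]$, the tilted pair has the following properties.
\begin{enumerate}
\item[(a)] $r>\lambda$ and $(1+\rho)\,w\ln\frac w{1-w}\le\rho\,\Gamma$.
\item[(b)] $\lambda=0$ at $\rho=0$ and at $\rho=1$. Whenever $\lambda=0$, $|D_0-D_1|<2\Gamma$.
\item[(c)] $2\lambda\le E_0'(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose that a sequence of coset codes violates the bound, and pass to the subsequence of Lemma~\ref{lem:count}. Since $E_r$ is nonincreasing, we may assume that the rates converge to $R$.

For the tilted pair at $\rho$, define $\zeta$ by (\ref{eq:zeta}), so that $N(r)\ln(1/w)=\Gamma\zeta$. Put
\begin{equation}\label{eq:p}
p_1:=\begin{cases}
\max\{p_*,\ w(1-\zeta)\}&\text{if }w_1\ge\frac12,\\
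\min\{p_*,\ 1-w(1-\zeta)\}&\text{if }w_1\le\frac12,
\end{cases}
\qquad p_0:=1-p_1 .
\end{equation}
When $w_1=\frac12$, Lemma~\ref{lem:count}(a) gives $\zeta\ge|2p_*-1|$, so both formulas give $p_*$. Thus $p_1$ is continuous in $\rho$. By Lemma~\ref{lem:count}, the pair $(p_1,\delta)$ is populated. Define the continuous functions
\begin{equation}\label{eq:K}
K(\rho):=R-\delta-\sum_xp_xD_x+\Gamma\zeta,\qquad
g(\rho):=\delta+\sum_xp_xD(V_x\|W_x).
\end{equation}

\emph{Step 1: if $K(\rho)>0$, then $P_e(\cA)\ge e^{-ng(\rho)-o(n)}$.}
We use Haroutunian's change of measure \cite{Haroutunian}. Let $\bX$ be uniform on the populated weight class. Then $H(\bX)\ge n(R-\delta)-o(n)$, so Lemma~\ref{lem:info} gives $H(\bX|\bY)\ge nK(\rho)-o(n)$ on the channel $V$. By Fano's inequality, every decoder errs on $V$ with probability bounded away from zero.

Under $V$, the sum $\sum_i\ln(V_{X_i}(Y_i)/W_{X_i}(Y_i))$ has mean $n\sum_xp_xD(V_x\|W_x)+o(n)$. Its variance is $O(n)$, by (\ref{eq:tilt}) and the boundedness of $\pi\ln^2\pi$ on $[0,1]$. By Chebyshev's inequality, the error probability on $W$, averaged over the class, is at least
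\[
\exp\Big(-n\sum_xp_xD(V_x\|W_x)-o(n)\Big).
\]
The class contains a fraction at least $e^{-n\delta-o(n)}$ of $\cA$, which proves the claim.

\emph{Step 2: $g(\rho)\le E_r(R)+\rho K(\rho)$.}
Substituting (\ref{eq:cost}) and $\delta=\sum_xw_x\ln(2w_x)$ into (\ref{eq:K}) gives
\[
g(\rho)=E_0(\rho)-\rho R+\rho K(\rho)+(1+\rho)\sum_x(w_x-p_x)\ln(2w_x)-\rho\,\Gamma\zeta .
\]
By (\ref{eq:p}), the sum is at most $\zeta w\ln\frac w{1-w}$. By Lemma~\ref{lem:tilt}(a), the last two terms together are nonpositive.

\emph{Step 3: the choice of $\rho$.}
At $\rho=1$ we have $\lambda=\delta=0$ and $p_1=p_*$. Also $(D_0+D_1)/2=R_{cr}$ by (\ref{eq:tilt}). Lemma~\ref{lem:tilt}(b) then gives
\[
K(1)\ge R-R_{cr}-\tfrac\zeta2|D_0-D_1|+\Gamma\zeta>0 .
\]
Let $\rho_*=\inf\{\rho:K(\rho)>0\}$. Either $\rho_*=0$ or $K(\rho_*)=0$. Hence there are values of $\rho$ with $K(\rho)>0$ and $\rho K(\rho)<\epsilon/2$. For such a value, Steps 1 and 2 contradict the choice of the sequence.
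\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Write $\gamma=\gamma(\cC)$, and let $\bX$ be uniform on $\cA$. Suppose that $|\xi_i|\le\xi$ for all $i$ and that $1+\xi\le e^R$. Expanding the product and using the MacWilliams identity,
\begin{equation}\label{eq:bias}
\EE\prod_i\big(1+\xi_i(-1)^{X_i}\big)\le\sum_{\mathbf v\in\cC^\perp}\xi^{|\mathbf v|}
=2^{-k}\sum_{\bc\in\cC}(1+\xi)^{n-|\bc|}(1-\xi)^{|\bc|}\le1+\gamma .
\end{equation}

Let $\rho$ attain $E_r(R)$, and take the tilted pair. The case $\rho=0$ is trivial. If $\rho=1$, then $\lambda=0$. If $0<\rho<1$, then $R=E_0'(\rho)\ge2\lambda$. In both cases (\ref{eq:bias}) applies with $\xi=2\lambda$.

Let $\bY\sim Q^n$ be independent of $\bX$. Put $\Pi(\bx)=\prod_i2\pi_{x_i}(Y_i)$ and $S=\sum_{\bc\in\cC\setminus\{\mathbf0\}}\Pi(\bX+\bc)$. Gallager's bound \cite{GallagerBook}, followed by H\"older's inequality, gives
\[
P_e(\cA)\le e^{-nE_0(\rho)}\,\EE\big[\Pi(\bX)S^\rho\big]
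\le e^{-nE_0(\rho)}\big(\EE\,\Pi(\bX)\big)^{1-\rho}\big(\EE[\Pi(\bX)S]\big)^\rho .
\]
Since $\EE_Q[2\pi_x]=1\pm\lambda$, inequality (\ref{eq:bias}) gives $\EE\,\Pi(\bX)\le1+\gamma$.

Let $v=\EE_Q(\pi_1-\pi_0)^2$. Then $\EE_Q[4\pi_0\pi_1]=1-v$ and $\EE_Q[4\pi_x^2]=1+v\pm2\lambda$. Applying (\ref{eq:bias}) for each $\bc$ yields
\[
\EE[\Pi(\bX)S]\le(1+\gamma)\sum_{\bc\ne\mathbf0}(1-v)^{|\bc|}(1+v)^{n-|\bc|}\le(1+\gamma)\,\gamma\,e^{nR}.
\]
Therefore $P_e(\cA)\le(1+\gamma)\gamma^\rho e^{-nE_r(R)}$, and $\gamma^\rho\le1+\gamma$.
\end{proof}

\emph{Remark 1:} Theorem~\ref{thm:converse} does not follow from uniformity of the inputs. Assume a finite output alphabet. By (\ref{eq:tilt}), the tilted pair is the unique minimizer of
\[
D\big(P_{XY}\,\big\|\,\tfrac12W\big)+\rho\big(\ln2-H(X|Y)\big),
\]
and the minimum is $E_0(\rho)$. If $\lambda>0$, restricting $P_X$ to be uniform strictly raises the minimum. Hence balanced constant-composition codes \cite{CK} beat $E_r(R)$ whenever $\lambda>0$ at the optimal $\rho$. On a z-channel this happens for all $R_{cr}<R<I(W)$, because $\lambda=0$ would make every moment on the right of (\ref{eq:series}) positive. The gap is small: for crossover probability $\frac12$, it is about three percent of the exponent near $I(W)$.

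\emph{Remark 2:} The binary alphabet is essential. Consider the channel $y=x^2$ over $\mathsf{GF}(3)$. Its uniform-input critical rate is $\ln3-\frac45\ln2\approx0.544$, and its Gallager exponent is finite. Products of the coset $\{(x,x+1)\}$ have rate $\frac12\ln3\approx0.549$ and zero error probability.

\medskip
The same lemmas show what codeword averaging hides. Let $H_W(u)$ denote $H(X|Y)$ for one use of $W$ with $\PP(X=1)=u$. If the uniform input does not achieve capacity, we can label the inputs so that $H_W'(\frac12)>0$. For $R$ slightly below $I(W)$, let $u_R>\frac12$ be the smallest solution of $H_W(u)=\ln2-R$, and put $\Delta(R):=\ln2-h(u_R)$.

\begin{theorem}\label{thm:bad}
Suppose that the uniform input does not achieve the capacity of $W$. There is $R_1<I(W)$ such that, for every $R\in(R_1,I(W))$ and $\epsilon>0$, the following hold for some $\eta>0$ and all large $n$.
\begin{enumerate}
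\item[(a)] In every coset code of rate at least $R$, under every decoder, at least a fraction $e^{-n(\Delta(R)+\epsilon)}$ of the codewords have conditional error probability at least $\eta$.
\item[(b)] There is a linear code of rate at least $R$ such that each of its cosets has a decoder under which all but a fraction $e^{-n(\Delta(R)-\epsilon)}$ of the codewords have conditional error probability at most $e^{-\eta n}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bad}. Note that $\Delta(R)$ vanishes quadratically as $R\to I(W)$.

\section{Conclusions}

Above the critical rate, the reliability function of binary linear codes on a binary-input memoryless channel is Gallager's uniform-input exponent. No choice of code and syndrome improves on it. For codes with a binomial-like spectrum, no syndrome falls short of it. In this sense the linear code and all of its cosets are typical.

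These results concern optimal decoding, and they do not show that belief propagation attains the exponent. We have proved Theorem~\ref{thm:bad} only on an interval below $I(W)$. Below the critical rate, the reliability function is not fully known even for the binary symmetric channel.

\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We set randomly chosen coordinates to one until the mean weight reaches $pn$, and count words along the way. Fixing a few coordinates to remove correlations is a familiar device \cite{Montanari}. The nullity of a random set was used to bound weight distributions from above in \cite{Samorodnitsky}. Here we need a bound from below.

\paragraph{Reduced cosets.}
Let $\cB\subseteq\cA$ be an affine subspace. A coordinate is \emph{fixed} if it is constant on $\cB$, and \emph{free} otherwise. Two free coordinates belong to the same \emph{class} if their sum is constant on $\cB$. Prescribing one free coordinate halves $\cB$ and fixes exactly its class.

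Call a class \emph{large} if it has more than $\sqrt n$ elements, and call $\cB$ \emph{reduced} if it has no large class. For a uniform word of $\cB$, free coordinates are unbiased, and two coordinates in different classes are independent. If $\cB$ is reduced, the weight therefore has variance at most $n^{3/2}/4$. Hence at least three quarters of the words have weight within $n^{3/4}$ of the mean. In any decreasing chain of subspaces, fewer than $\sqrt n$ large classes can be fixed.

Obtain a reduced $\cB_0$ from $\cA$ by fixing large classes one at a time, with arbitrary values. Pass to a subsequence along which the rates converge, the functions $N_\cA$ converge uniformly, and the mean weight of $\cB_0$ is $p_*n+o(n)$. Since $|\cB_0|\ge2^{-\sqrt n}|\cA|$, the pair $(p_*,0)$ is populated. The fixed coordinates of $\cB_0$ number at least $|2p_*-1|n-o(n)$ and have rank at most $\sqrt n$. Intersecting them with $J_r$ proves (a).

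For (b), we treat the first range of $p$. The second follows by exchanging $0$ and $1$, with the same $\cB_0$. The set of populated pairs is closed, so we may assume that $p_*<p<w(1-\zeta)$.

\paragraph{The process.}
Given $\cB_t$, choose a free coordinate uniformly at random, called the \emph{pin}, and set it to $1$. Then \emph{clean up}: as long as a large class exists, fix one so that at least half of its coordinates are $0$, breaking ties by a fixed rule. The result is $\cB_{t+1}$.

Call a fixed coordinate \emph{kept} if it has the value $1$ and was fixed either in $\cB_0$ or as a member of the class of a pin. All other fixed coordinates are \emph{lost}. Let $a_t$, $z_t$ and $f_t$ count the kept, lost and free coordinates of $\cB_t$. Let $b_t\ge a_t$ count its fixed ones, so that its mean weight is $\mu_t=b_t+f_t/2$. Each step raises $a_t$ by at least $1$ and at most $\sqrt n$, and raises $\mu_t$ by at most $\sqrt n$.

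Stop at the first time $M$ at which
\[
\mu_M\ge pn\qquad\text{or}\qquad a_M\ge\lambda(a_M+f_M).
\]
The second condition implies $\mu_M\ge w(n-z_M)$. Hence, for large $n$, on the event $\mathcal G=\{z_M\le n(1-p/w)\}$ we have $M\ge1$ and
\begin{equation}\label{eq:hit}
pn\le\mu_M\le pn+\sqrt n .
\end{equation}

When $M\ge1$, write $a=a_{M-1}$ and $f=f_{M-1}$. Then $M-1\le a<\lambda(a+f)$. The dimension of $\cB_{M-1}$ is at least $k-(M-1)-\sqrt n$ and at most $f$. Thus $a+f\ge k-\sqrt n$, and
\begin{equation}\label{eq:f}
f\ge(1-\lambda)(k-\sqrt n),
\end{equation}
which is linear in $n$.

\paragraph{The probability of $\mathcal G$ is bounded away from zero.}
Give the coordinates independent exponential clocks of rate one, and take as each pin the free coordinate with the earliest clock. This generates the same process. Let $J_r$ be the set of coordinates whose clocks ring by time $-\ln(1-r)$. Let $\tau$ be the time of the $M$-th pin, with $\tau=0$ if $M=0$.

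Given the sequence of subspaces, the waiting times between pins are independent and exponential, with rates $f_t\ge f+(M-1-t)$. For $M\ge1$, it follows that
\[
\EE[e^\tau\mid\cB_0,\dots,\cB_M]=\prod_{t<M}\frac{f_t}{f_t-1}\le\frac{f+M-1}{f-1}\le\frac{1+o(1)}{1-\lambda}.
\]
The final bound also holds for $M=0$.

Given the subspaces and the pin times, the clock of a lost coordinate equals the time at which it was fixed plus an independent exponential variable. It therefore lies in $J_r$ with probability at least $1-(1-r)e^\tau$. If it does, then it is determined by earlier pins, which also lie in $J_r$, together with the fewer than $\sqrt n$ coordinates used to fix large classes. So the nullity of $J_r$ is at least the number of lost coordinates in $J_r$, minus $\sqrt n$. Taking expectations,
\[
nN_\cA(r)+\sqrt n\ge\Big(\frac{r-\lambda}{1-\lambda}-o(1)\Big)\EE z_M .
\]
Thus $\EE z_M\le\zeta n+o(n)$. Since $\zeta<1-p/w$, Markov's inequality gives $\liminf\PP(\mathcal G)>0$.

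\paragraph{Counting.}
Let $\Phi_t(j)$ be the fraction of words of $\cB_t$ that have weight $j$, and let $L_t(j)=2(j-b_t)/f_t$. A word of weight $j$ has $j-b_t$ ones among the free coordinates. Immediately after the pin, the expected fraction of such words is therefore $L_t(j)\Phi_t(j)$. Each halving in a cleanup at most doubles this fraction. Iterating up to time $M$ gives
\begin{equation}\label{eq:iterate}
\Phi_0(j)\ge2^{-\sqrt n}\,\EE\bigg[\frac{\Phi_M(j)}{\prod_{t<M}L_t(j)}\,;\ \Phi_M(j)>0\bigg].
\end{equation}
All the factors $L_t(j)$ are positive on the indicated event.

Suppose that $M\ge1$ and $|j-\mu_M|\le n^{3/4}$. The cleanup rule gives $b_M-b_t\le(a_M-a_t)+(z_M-z_t)/2$. Also $f_t=f_M+(a_M-a_t)+(z_M-z_t)$. Hence
\[
2(j-b_t)\le f_t+(a_M-a_t)+2n^{3/4}.
\]
For $t<M$, the numbers $d=a-a_t$ are distinct integers in $[0,a]$, and $f_t\ge f+d$. Thus $L_t(j)\le1+(d+3n^{3/4})/(f+d)$. Using (\ref{eq:f}),
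\begin{align*}
\sum_{t<M}\ln L_t(j)&\le\int_0^a\ln\frac{f+2y}{f+y}\,dy+O(n^{3/4})\\
&=(a+f)\Big[\ln2-h\Big(\frac12+\frac a{2(a+f)}\Big)\Big]+O(n^{3/4})\\
&\le n\big(\ln2-h(w)\big)+O(n^{3/4}).
\end{align*}

Sum (\ref{eq:iterate}) over $|j-pn|\le2n^{3/4}$. Keep only the event $\mathcal G$ and the terms with $|j-\mu_M|\le n^{3/4}$. By (\ref{eq:hit}), and because $\cB_M$ is reduced, these terms satisfy $\sum_j\Phi_M(j)\ge\frac34$. So some $j=pn+o(n)$ has $\Phi_0(j)\ge e^{-n(\ln2-h(w))-o(n)}$. Since $|\cB_0|\ge2^{-\sqrt n}|\cA|$, this proves (b). \qed

\section{Proof of Lemma~\ref{lem:info}}

We first show that every input law $(u_0,u_1)$ satisfies
\begin{equation}\label{eq:single}
D(u_0V_0+u_1V_1\,\|\,Q)\ge r\sum_xu_x\ln\frac{u_x}{w_x}.
\end{equation}
By continuity, we may assume that the ratios $s_x=u_x/w_x$ are positive and distinct. For $y\in[0,1]$, let $m(y)=(1-y)s_0+ys_1$ and
\[
\psi(y)=(1-y)s_0\ln s_0+ys_1\ln s_1-m(y)\ln m(y).
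\]
The sum on the right of (\ref{eq:single}) equals $\psi(w_1)$, and the left side equals $\psi(w_1)-\EE_Q\psi(\pi_1)$.

Let $e_1(y)=-y\ln y$ and $e_0(y)=e_1(1-y)$. The ratio $e_1/e_0$ has a negative derivative, since $-\ln y/(1-y)$ has a negative derivative and $-\ln(1-y)/y$ has a positive one. We can therefore choose $\alpha_0,\alpha_1$ so that $F=\alpha_0e_0+\alpha_1e_1-\psi$ satisfies $F(w_1)=F'(w_1)=0$. Also $F(0)=F(1)=0$, so $F''$ has at least two zeros in $(0,1)$. Now
\[
y(1-y)m(y)F''(y)=(s_1-s_0)^2y(1-y)-\big(\alpha_0y+\alpha_1(1-y)\big)m(y)
\]
is a polynomial of degree at most two. It is negative at the root of $m$, which lies outside $[0,1]$. It thus has exactly two zeros, both in $(0,1)$, and is negative at $0$ and $1$. This gives $\alpha_0,\alpha_1>0$.

By Rolle's theorem, $F$ has no zeros other than $0,w_1,1$. It is positive near both endpoints, because $e_1$ and $e_0$ have infinite slopes at $0$ and $1$ respectively. Hence $F\ge0$. Finally,
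\[
\EE_Q\,e_x(\pi_1)=w_x\big(\ln(1/w_x)-D_x\big)\le(1-r)\,e_x(w_1).
\]
It follows that $\EE_Q\psi(\pi_1)\le(1-r)\psi(w_1)$, which is (\ref{eq:single}).

Let $\mathbf Z$ reveal each coordinate of $\bX$ independently with probability $r$. For one channel use, (\ref{eq:single}) reads
\[
I(X;Y)-I(X;Z)\le\EE[D_X+r\ln w_X].
\]
We exchange the two channels one coordinate at a time, as in the theory of more capable channels \cite{KM}. With $U_i=(Y_1^{i-1},Z_{i+1}^n)$,
\[
I(\bX;\bY)-I(\bX;\mathbf Z)=\sum_i\big[I(X_i;Y_i|U_i)-I(X_i;Z_i|U_i)\big]\le\sum_i\EE[D_{X_i}+r\ln w_{X_i}].
\]
For each $J$, the vector $\bX_J$ is determined by $\operatorname{rank}J$ of its coordinates. Each of these has entropy at most $\EE\ln(1/w_{X_i})$, and for each omitted coordinate this quantity is at least $\ln(1/w)$. Averaging over $J=J_r$,
\[
I(\bX;\mathbf Z)\le r\sum_i\EE\ln(1/w_{X_i})-nN_\cA(r)\ln(1/w).
\]
Adding the last two displays proves the lemma. \qed

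\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

Label the inputs so that $w_1=w$. Let $T=\pi_1-\pi_0$ under $Q$, so that $\EE T=\lambda\ge0$. On $[-1,1]$, write
\[
\phi(t):=(1+t)\ln(1+t)-t=\phi_e(t)-\phi_o(t)\ge0,
\]
where $\phi_e$ and $\phi_o$ are the sums of $t^j/(j(j-1))$ over even $j\ge2$ and odd $j\ge3$. We have $\phi_e(1)=\ln2$ and $\phi_o(1)=1-\ln2$.

The coefficients of $t^j$ in $\phi_o(t)/t$ and $\phi_e(t)$ have the increasing ratio $(j-1)/(j+1)$. Hence $\phi_o/\phi_e$ increases on $(0,1]$, and $\phi_e\ge2.258\,\phi_o$ there. Put $s:=\EE\,\phi_o(\max\{T,0\})$. This is positive, because $\EE T\ge0$ and $W_0\ne W_1$. We obtain
\begin{equation}\label{eq:s}
\EE\phi(T)\ge1.258\,s,\qquad\EE\phi_e(T)\ge2.258\,s,\qquad\EE\phi(-T)\ge3.258\,s .
\end{equation}

Both $W_0$ and $W_1$ integrate to one, so (\ref{eq:tilt}) gives $\EE(1+T)^{1+\rho}=\EE(1-T)^{1+\rho}$. The binomial series converges absolutely on $[-1,1]$, and its odd terms give
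\begin{equation}\label{eq:series}
\lambda=\rho\sum_{j=3,5,\dots}\frac{\EE T^j}{j(j-1)}\prod_{i=1}^{j-2}\Big(1-\frac\rho i\Big).
\end{equation}
Each product lies in $[0,1-\rho]$. Hence
\begin{equation}\label{eq:small}
\lambda\le\rho(1-\rho)s\le s/4 .
\end{equation}
Moreover, $s\le(1-\ln2)\EE\max\{T,0\}\le(1-\ln2)(1+\lambda)/2$. Together with (\ref{eq:small}), this gives $\lambda<0.04$. Consequently $\phi(\pm\lambda)\le\lambda^2\le0.01\,s$.

The definition of $D_x$ gives
\begin{equation}\label{eq:D}
(1+\lambda)D_1=\EE\phi(T)-\phi(\lambda),\qquad(1-\lambda)D_0=\EE\phi(-T)-\phi(-\lambda).
\end{equation}
Thus $D_1\ge1.248\,s/(1+\lambda)$ and $D_0\ge3.24\,s$. Since $w<0.52$, we have $\ln\frac1w\ge\frac12\ln\frac1{1-w}$. Therefore $r\ln\frac1w\ge1.248\,s/(1+\lambda)$, and
\[
\Gamma\ge\frac{1.248\,s}{1-\lambda^2}-\frac{\lambda\ln2}{1-\lambda}\ge(1.248-0.181)\,s>1.06\,s .
\]
In particular $r>\lambda$. On the other hand,
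\[
w\ln\frac w{1-w}=(1+\lambda)\operatorname{artanh}\lambda\le\frac\lambda{1-\lambda}\le1.05\,\rho(1-\rho)s .
\]
Multiplying by $1+\rho$ proves (a).

The first claim of (b) follows from (\ref{eq:small}). If $\lambda=0$, either labeling is allowed, so take $D_0\ge D_1$. By (\ref{eq:D}), $D_0-D_1=2\EE\phi_o(T)\le2s<2\Gamma$.

For (c), equations (\ref{eq:tilt}), (\ref{eq:s}) and (\ref{eq:small}) give $E_0'(\rho)=\EE\phi_e(T)\ge2s\ge2\lambda$. \qed

\section{Proof of Corollary~\ref{cor:ldpc}}\label{app:ldpc}

We use first-moment estimates of the kind introduced in \cite{GallagerLDPC}. Let $m=nd_v/d_c$ be the number of checks, and fix a word of weight $j=\omega n$. Its ones occupy a uniformly random set of $jd_v$ check sockets. Comparison with independent Bernoulli$(\omega)$ sockets shows that it is a codeword with probability at most
\begin{equation}\label{eq:first}
(nd_v+1)\Big(\frac{1+(1-2\omega)^{d_c}}2\Big)^m .
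\end{equation}

A codeword meets at most $jd_v/2$ checks. For $\omega\le d_c^{-2}$ and $d_v\ge12$, a union bound over these checks bounds the same probability by $(e\omega d_c/2)^{jd_v/2}\le(2\omega)^{3j}$. The expected number of nonzero codewords in this range is at most $\sum_j(8e\omega^2)^j=o(1)$.

Choose $\omega_0\in(0,\frac12)$, depending only on $R$, so that $h(\omega_0)<d_v/(2d_c)$ for all design rates near $R$. For $d_c^{-2}\le\omega\le\omega_0$, inequality (\ref{eq:first}) gives
\[
\tfrac1n\ln\EE A_j\le h(\omega)-\frac{d_v}{2d_c}\min\{\omega d_c,1\}+o(1).
\]
For large $d_c$ this is negative, uniformly on the range, because $h(\omega)\le\omega\ln(ed_c^2)$ there. With probability tending to one, the minimum distance therefore exceeds $\omega_0n$.

Since $d_c$ is odd, $(1-2\omega)^{d_c}\le(1-2\omega_0)^{d_c}$ for all $\omega\ge\omega_0$. Fix $\epsilon'>0$ and take $d_c$ large. By (\ref{eq:first}) and Markov's inequality, with probability tending to one,
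\[
A_j\le e^{\epsilon'n}\binom nj2^{-m}\qquad\text{for all }j\ge1 .
\]
As $k\ge n-m$, this gives $\gamma(\cC)\le e^{\epsilon'n}$. Summing over $j$ shows that the rate exceeds the design rate by at most $\epsilon'+o(1)$. Since $E_r$ is $1$-Lipschitz, Theorems~\ref{thm:converse} and~\ref{thm:direct} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:bad}}\label{app:bad}

Use the test pairs with $V=W$ and $w_1=w\ge\frac12$. For these pairs, $H_W'(w)=D_0-D_1-\ln\frac w{1-w}$. By Lemma~\ref{lem:tilt} at $\rho=0$ and continuity, there is $\bar w>\frac12$ such that, on $[\frac12,\bar w]$,
\[
H_W'(w)>0,\qquad r>\lambda,\qquad0<w(D_0-D_1)<\Gamma .
\]
Put $R_1=\ln2-H_W(\bar w)$, decreasing $\bar w$ if necessary so that $2\bar w\le e^{R_1}$.

\emph{Part (a).} Choose $w\in(u_R,\bar w)$ with $\delta<\Delta(R)+\epsilon$, and put $2\eta=R-\ln2+H_W(w)>0$. Suppose that a sequence of codes and decoders violates the claim. Apply Lemma~\ref{lem:count}, and take the populated class with $p=\max\{p_*,w(1-\zeta)\}$. For $\bX$ uniform on this class, Lemma~\ref{lem:info} gives
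\[
\tfrac1nH(\bX|\bY)\ge2\eta+\zeta\big(\Gamma-w(D_0-D_1)\big)-o(1)\ge2\eta-o(1).
\]
By Fano's inequality, the average error probability over the class is at least $2\eta/\ln2-o(1)>2\eta$. At least a fraction $\eta$ of the class then has error probability at least $\eta$, which is a contradiction.

\emph{Part (b).} Choose $w\in(\frac12,u_R)$ with $\delta>\Delta(R)-\epsilon$, and choose $\beta$ with $H_W(w)<\beta<\ln2-R$. Put $\kappa=\ln2-R-\beta>0$. Let $\cC$ be a uniformly random code of dimension $k=\lceil nR/\ln2\rceil$. With probability tending to one, $\gamma(\cC)\le n^2$ and the minimum distance is at least $\omega_0n$, for some $\omega_0>0$.

By (\ref{eq:bias}) with $\xi=\lambda$ and Markov's inequality, at most a fraction $(1+n^2)e^{-n\delta}$ of each coset has weight above $wn$. It remains to protect every word of weight at most $wn$.

Decode by ML among the words of the coset that lie in
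\[
\mathcal L(\mathbf y)=\Big\{\bx:\prod_i\pi_{x_i}(y_i)\ge e^{-n\beta}\Big\},\qquad|\mathcal L(\mathbf y)|\le e^{n\beta}.
\]
Suppose that $\bx$ is sent and $|\bx|\le wn$. The mean of $-\sum_i\ln\pi_{x_i}(Y_i)$ is $nH_W(w)+(|\bx|-wn)H_W'(w)\le nH_W(w)$. Since $\EE[1/\pi_x(Y)\mid X=x]\le1/w_x$, Chernoff's bound shows that $\bx\notin\mathcal L(\bY)$ with exponentially small probability, uniformly in $\bx$.

Call a nonzero $\bc\in\cC$ a \emph{competitor} if $\bx+\bc$ lies in $\mathcal L(\bY)$ and is at least as likely as $\bx$. Let $q(\bx)$ be the probability that a competitor exists. We bound $q(\bx)$ for all $\bx$ at once, by a linear-independence argument in the spirit of \cite{ZP}. Let $Z=\int\sqrt{W_0W_1}<1$, fix an integer $\ell>2/\kappa$, and send $\bx$ independently $\ell$ times.

If the minimum distance is at least $\omega_0n$, a given codeword is a competitor with probability at most $Z^{\omega_0n}$. Each transmission therefore has a competitor outside the span of those chosen earlier with probability at least
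\[
\tilde q(\bx):=\max\{q(\bx)-2^\ell Z^{\omega_0n},0\}.
\]
Set $\tilde q=0$ if the distance condition fails. On the other hand, $\ell$ given independent vectors all lie in $\cC$ with probability at most $2^{(k-n)\ell}$. A union bound over the $\ell$ lists gives
\[
\EE\,\tilde q(\bx)^\ell\le\big(e^{n\beta}2^{k-n}\big)^\ell=O(e^{-n\kappa\ell}).
\]
By Markov's inequality and a union bound over the $2^n$ words, $\max_\bx\tilde q(\bx)\le e^{-n\kappa/2}$ with probability tending to one. This proves (b), after decreasing $\eta$ if necessary. \qed

\end{document}
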